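# When Does the Oracle Matter? Gradients, Values and Noise in DR-submodular Maximization with Feasible Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

For DR-submodular maximization with feasible queries, the standard approximation coefficients are the same whether the oracle returns gradients or values, and whether it is exact or stochastic. We ask whether this holds on every feasible set, and show that it fails by the largest possible margin. On certain lower-dimensional convex sets, a dimension-free number of gradients gives a $(1-\varepsilon)$-approximation for every non-negative smooth DR-submodular function. On the same sets, beating $1/2$ takes exponentially many exact values, even for monotone functions. A gap also occurs in assignment problems with two options and limited switching, where the optimal coefficient is $1-1/e$ with gradients and $1/2$ with values. Conversely, an efficient black-box reduction lets any exact-oracle algorithm run from a stochastic oracle of the same type, and from any of the four oracles if the set is full-dimensional or down-closed. Its cost is polynomial in the dimension and the inverse inradius, and polynomial dependence on the latter is unavoidable.

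## 1 Introduction

In many applications of DR-submodular maximization, such as budget allocation, the objective can be observed only at allocations that satisfy the constraints. Pedramfar, Quinn and Aggarwal (2023) studied this model for four classes of problems and four oracles: exact gradient, stochastic gradient, exact value and stochastic value. Within each class, their coefficient is the same for all four oracles, even on lower-dimensional feasible sets. Pedramfar and Aggarwal (2026) proved that the monotone coefficients are optimal in the worst case: $1/2$ for general convex sets and $1-1/e$ for sets containing the origin.

These results suggest that the oracle affects the cost of optimization but not the quality of the solution. There is one difference, however, that no gradient estimator removes. Feasible values reveal only the part of the gradient tangent to the feasible set. The normal part looks useless, since it changes neither a Frank-Wolfe step nor a projected gradient step. This paper shows that it can be worth a factor of two.

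**Table 1: Coefficients for monotone functions with polynomially many feasible queries.**

| Set | Gradient (exact or stochastic) | Exact value | Stochastic value | Reference |
|---|---|---|---|---|
| worst convex set | $1/2$ | $1/2$ | $1/2$ † | prior work |
| worst set containing $0$ | $1-1/e$ | $1-1/e$ | $1-1/e$ † | prior work |
| code set | **1** | **1/2** | $\le 1/2$ | Theorem 1 |
| code set containing $0$ | **1** | **1 − 1/e** | $\le 1-1/e$ | Theorem 1 |
| worst switching set | **1 − 1/e** | **1/2** | $\le 1/2$ | Theorem 2 |
| thin full-dimensional polytope | $\ge 1-1/e$ | **≥ 1 − 1/e** | **≤ 1/2** | Theorem 4 |

Entries hold up to an arbitrarily small $\varepsilon$. † The bound of Pedramfar et al. (2023) also depends polynomially on the inverse inradius.

The main technical ingredients are the following.

(i) A convex set built from an error-correcting code. At a stationary point, the full gradient list-decodes the optimum, while the tangential gradient can reveal nothing.

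(ii) A first-order inequality with coefficient $1-1/e$ whose ascent direction uses the normal part of the gradient.

(iii) A way to turn noisy samples into an exact oracle for a nearby DR-submodular function, at polynomial cost per query.

Our contributions are as follows.

**1.** We separate gradients from values exponentially, for the full class of DR-submodular functions. For monotone functions, the gaps $1$ versus $1/2$ and $1$ versus $1-1/e$ are the widest possible.

**2.** We determine both optimal coefficients for a natural family of sets, and attain the gradient coefficient efficiently.

**3.** We show that such gaps require a lower-dimensional or very thin set. On thin sets, noise alone can lower the coefficient.

**4.** We deduce that semi-bandit and bandit feedback can have different optimal coefficients.

**Related Work:** The closest work is that of Pedramfar and Aggarwal (2026). Their lower bounds hold for oracles that reveal a whole neighborhood of the query. They therefore separate query *sets*, whereas we fix the query set and separate oracle *types*. Appendix A discusses further work and the ideas we borrow.

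## 2 Background and Notation

Vector inequalities, the maximum $x\vee y$, the product $x\odot y$ and the parts $x^+,x^-\ge0$ are coordinatewise. A continuously differentiable $F:[0,1]^d\to\mathbb R_{\ge0}$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. It is *monotone* if $\nabla F\ge0$. Let $\mathcal F(G,L)$ be the class of non-negative DR-submodular functions that are $G$-Lipschitz and have an $L$-Lipschitz gradient.

The feasible set $\mathcal K\subseteq[0,1]^d$ is compact and convex with diameter $D$, and $\mathrm{OPT}=\max_{\mathcal K}F$. The set is *down-closed* if $0\le x\le y\in\mathcal K$ implies $x\in\mathcal K$. For $r\le1$, it is *$r$-round* if it contains a ball of radius $r$ in its affine hull, centered at a known point $c$.

## 3 Offline Algorithms and Guarantees

### 3.1 Problem Setup

An exact oracle returns $F(x)$ or $\nabla F(x)$. A stochastic oracle returns an independent unbiased estimate with variance at most $\sigma^2$. Algorithms may be randomized and know $\mathcal K$, $G$, $L$ and $\sigma$. Their queries and their output must lie in $\mathcal K$, whatever answers they receive.

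Fix $\varepsilon>0$. We say that *$q$ queries cannot beat $\alpha$* if, for every algorithm making at most $q$ queries, some monotone $F\in\mathcal F(G,L)$ with $GD+LD^2=O_\varepsilon(1)$ satisfies $\mathbb E F(\text{output})\le\alpha\,\mathrm{OPT}$ and $\mathrm{OPT}\ge1$. No limit is placed on computation.

### 3.2 Construction of the Code Sets

Let $\beta\le1/16$ be the reciprocal of an integer, and put
$$B=2/\beta,\quad J=\beta^{-2},\quad \gamma=\beta^4(\beta/B)^B,\quad m=\lceil2/\gamma\rceil,\quad \Lambda=(B+1)(1+1/\beta).$$
Let $\mathcal C\subseteq[m]^n$ be a maximal set of words any two of which agree in at most $\gamma n$ positions. For a measure $\mu\ge0$ on $\mathcal C$ of mass at most one, write $\mu_{ij}=\mu\{w:w_i=j\}$. Let
$$\mathcal S=\Big\{s\in[\beta,B]^n:\ \tfrac1n\textstyle\sum_i s_i^B\le(2\beta)^B\Big\}.$$
We use $d=2mn$ coordinates $(u_{ij},v_{ij})$, and call those with first index $i$ the $i$-th *block*. For $s\in\mathcal S$, define the point $x(s,\mu)$ by
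$$u_{ij}=s_i+\mu_{ij},\qquad v_{ij}=1+s_i-\mu_{ij}.$$
The *code set* $\mathcal K$ consists of all these points, and $\mathcal K_0=\{tx:t\in[0,1],\,x\in\mathcal K\}$. Both sets are convex. We regard them as subsets of $[0,\Lambda]^d$. Rescaling to the unit cube preserves $GD$ and $LD^2$.

**Algorithm 1 (Branching Frank-Wolfe).** Given $\eta>0$, call Explore$(0)$, where Explore$(\mu)$ does the following.

1. Start from $s=\beta\mathbf 1$. Query the gradient $g$ at $x(s,\mu)$, and find $s'\in\mathcal S$ maximizing $\langle g,x(s',\mu)-x(s,\mu)\rangle$. If the maximum exceeds $\eta$, set $s\leftarrow s+\min\{1,\eta/(LD^2)\}(s'-s)$ and repeat the query.
2. Record $x(s,\mu)$. Give each codeword the weight $W(w)=\sum_{i:\,s_i\le B-1}g^+_{u_{i,w_i}}$.
3. If $\mu(\mathcal C)<1$, call Explore$(\mu+\beta^4\delta_w)$ for each of the $J$ heaviest codewords $w$. Here $\delta_w$ is a unit mass at $w$.

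Finally, estimate the value of each recorded point relative to the first one, to within $\eta$, by a Riemann sum of gradients along the segment joining them. Return the best point.

### 3.3 Switching Sets

For a compact, convex, down-closed $\mathcal P\subseteq[0,1]^n$, its *switching set* is
$$\mathcal K_{\mathcal P}=\{(u,\mathbf 1-u):u\in\mathcal P\}.$$
Each of $n$ units is divided between a new option and an incumbent one, and $\mathcal P$ limits how much may be switched. Define two scalar maps, applied coordinatewise:
$$(\phi_0(z),\phi_1(z))=\begin{cases}\big(\frac{z^2}{1-z},\ z\big),&z\le\frac12,\\[2pt] \big(\frac{2z}{1+2z},\ \frac{2z}{1+2z}\big),&z\ge\frac12.\end{cases}$$
Since $0\le\phi_0(z)\le\phi_1(z)\le z$, all queries below are feasible.

**Algorithm 2 (Reweighted Ascent).** Set $z_1=0$. For $k=1,\dots,N$:

1. Draw $t\in[0,1]$ with density $e^t/(e-1)$, and put $u=(1-t)\phi_0(z_k)+t\phi_1(z_k)$.
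2. Query a gradient sample $(\hat g,\hat h)$ at $(u,\mathbf 1-u)$, and put $\hat V=(\mathbf 1-u)\odot\hat g-u\odot\hat h$.
3. Let $z_{k+1}$ be the projection of $z_k+D\hat V/\sqrt{N(G^2+\sigma^2)}$ onto $\mathcal P$.

Return $(\phi_1(z_k),\mathbf 1-\phi_1(z_k))$ for a uniformly random $k\le N$.

Feasible values determine only the difference $g-h$ of the two halves of the gradient. They cannot reproduce the direction in Step 2.

### 3.4 Approximation Guarantees and Lower Bounds

**Theorem 1.** *For every $\varepsilon>0$ there are $\beta,c_\varepsilon>0$ such that the following hold for all large $n$.*

*(A) For every $F\in\mathcal F(G,L)$, monotone or not, Algorithm 1 makes $O_\varepsilon\big((1+GD/\eta)(1+LD^2/\eta)\big)$ exact gradient queries in $\mathcal K$ and returns $x\in\mathcal K$ with*
$$F(x)\ge(1-\varepsilon)\max_{\mathcal K_0}F-4\eta.$$
*Polynomially many stochastic gradients give the same coefficient in expectation, with additive error $O(\eta)$.*

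*(B) On $\mathcal K$, $\exp(c_\varepsilon d)$ exact value queries cannot beat $1/2+\varepsilon$.*

*(C) On $\mathcal K_0$, $\exp(c_\varepsilon d)$ exact value queries cannot beat $1-1/e+\varepsilon$.*

For monotone functions, exact values always attain $1/2$, and attain $1-1/e$ when the origin is feasible (Pedramfar et al., 2023, Theorem 1). Neither gap can therefore be widened.

**Theorem 2.** *(A) On every switching set, and for every monotone $F\in\mathcal F(G,L)$, the output of Algorithm 2 satisfies*
$$\mathbb EF(x)\ge(1-1/e)\,\mathrm{OPT}-D\sqrt{(G^2+\sigma^2)/N}.$$

*(B) For every $\varepsilon>0$ there are a rational $p>0$ and a constant $c_\varepsilon>0$ with the following property. Let $\mathcal P=\{u\in[0,1]^n:\sum_iu_i\le pn\}$, where $pn$ is a large integer. On $\mathcal K_{\mathcal P}$, $\exp(c_\varepsilon d)$ exact value queries cannot beat $1/2+\varepsilon$. The same number of exact value and gradient queries cannot beat $1-1/e+\varepsilon$.*

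The next theorem applies to an arbitrary algorithm, with no assumption that it is robust to errors.

**Theorem 3.** *Let $\mathcal K$ be $r$-round. Suppose that an algorithm $\mathcal A$ makes at most $q$ exact queries and guarantees $\alpha\,\mathrm{OPT}-\eta$ in expectation on $\mathcal F(G+1,L+1)$. Then, for every $\varepsilon\in(0,1)$, the guarantee $\alpha\,\mathrm{OPT}-\eta-\varepsilon$ is attainable on $\mathcal F(G,L)$ with*
$$q\log(q+1)\cdot\mathrm{poly}(d,1/r,1/\varepsilon,G,\sigma)$$
*stochastic queries, in each of the following cases.*

*(A) $\mathcal A$ uses gradients, and the stochastic oracle returns gradients.*

*(B) $\mathcal A$ uses values, and the stochastic oracle is of either type.*

*(C) $\mathcal A$ uses gradients, the stochastic oracle returns values, and $\mathcal K$ is full-dimensional or down-closed.*

*The arithmetic cost grows by at most a polynomial factor. The same statement holds with both classes restricted to monotone functions.*

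Thus, when $r\ge1/\mathrm{poly}(d)$, the four oracles give at most two different coefficients. On full-dimensional or down-closed sets they give only one. The dependence on $r$ cannot be removed, or even made polylogarithmic.

**Theorem 4.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following hold. Take $p$ and $\mathcal P$ from Theorem 2(B), let $0<r\le p/2$, and set*
$$\mathcal K^r=\{(u,v)\in[0,1]^{2n}:\ u\in\mathcal P,\ \ 1-3r\le u_i+v_i\le1\ \ \forall i\}.$$
*This polytope is full-dimensional and $r$-round.*

*(A) For monotone $F\in\mathcal F(G,L)$, $O(d\lceil G^2D^2/\eta^2\rceil)$ exact values give $(1-1/e)\mathrm{OPT}-\eta$ in expectation, for every $r$.*

*(B) With standard Gaussian noise, $\min\{\exp(c_\varepsilon d),\,c_\varepsilon/r^2\}$ value queries cannot beat $1/2+\varepsilon$.*

The proofs of Theorems 1–4 are in Appendices D–G.

## 4 Online Optimization with Bandit or Semi-bandit Feedback

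A learner plays $x_1,\dots,x_T\in\mathcal K$ against a fixed unknown $F$. It observes a stochastic gradient (semi-bandit feedback) or a stochastic value (bandit feedback) at each played point. Its $\alpha$-regret is $\alpha T\,\mathrm{OPT}-\mathbb E\sum_tF(x_t)$.

**Theorem 5.** *For monotone functions on any switching set, semi-bandit feedback allows $(1-1/e)$-regret $O(D(G+\sigma)T^{2/3})$. On the set of Theorem 2(B), every bandit learner has worst-case $(1/2+2\varepsilon)$-regret at least $\varepsilon T$ for all $T\le\exp(c_\varepsilon d)$, even without noise.*

The proof is in Appendix H.

## 5 Conclusion

The oracle does not affect the attainable coefficient on well-rounded full-dimensional sets. Under equality constraints, gradients can give a nearly optimal solution where values give only half of it. On thin sets, exact and noisy values can differ as well.

**Limitations:** Theorem 1(A) counts queries only. Finding the heaviest codewords may take exponential time, and the constants depend heavily on $\varepsilon$. The power of $1/r$ in Theorem 3 does not match the exponent $2$ in Theorem 4. Our separations between exact oracles use sets of codimension $\Theta(d)$, and we do not know whether one equation suffices.

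## Appendix A: Details of Related Works

**Lower bounds.** Hiding a set by making the objective depend only on total mass goes back to Nemhauser and Wolsey (1978) and Vondrák (2013). Pedramfar and Aggarwal (2026) use a two-variable function of this kind for feasible queries, and Hassani et al. (2017) exhibited stationary points of value close to $\mathrm{OPT}/2$. Appendix C is an elementary version of these constructions. The difference in our separations is that the *total mass functional is itself hidden*. All its candidates agree on $\mathcal K$, but a gradient tells them apart.

**Algorithms.** Lemma 4 is a linearization in the sense of Pedramfar and Aggarwal (2024). Its exponential weights come from Zhang et al. (2022), and the factor $\mathbf 1-u$ from measured continuous greedy (Feldman et al., 2011). Aggarwal and Du (2026) and Chen et al. (2026) use coordinatewise query maps and gradient weights for non-monotone functions with unrestricted queries. Step 1 of Algorithm 1 is non-convex Frank-Wolfe (Lacoste-Julien, 2016).

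**Reductions.** Chen et al. (2020) and Pedramfar et al. (2023) insert gradient estimators into particular algorithms. Nie et al. (2023) treat discrete algorithms that are assumed to be robust. Kerger et al. (2024) prove a transfer theorem for *convex* optimization by answering queries according to a nearby convex function, and Theorem 3 follows the same principle. Its proof uses the shrinking map of Pedramfar et al. (2023), shifted grids as in Chan (1998), a concave correction as in Vondrák (2013), and a clipping argument as in Aggarwal (2026).

## Appendix B: Useful Lemmas

**Lemma 1.** *Let $F$ be non-negative and DR-submodular on $[0,\Lambda]^d$, and let $g=\nabla F(x)$. For all $y$ in the box and all $t\in[0,1]$:*

*(a) $\langle g^+,x\rangle\le F(x)$ and $\langle g^-,\Lambda\mathbf 1-x\rangle\le F(x)$;*

*(b) $F(ty)\ge tF(y)$;*

*(c) $(1-\|x\|_\infty/\Lambda)F(y)\le F(x\vee y)\le F(x)+\langle g^+,(y-x)^+\rangle$.*

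*Proof.* The function $F$ is concave on every segment with comparable endpoints. This and $F(0)\ge0$ give (b). It also gives $0\le F(x')\le F(x)+\langle g,x'-x\rangle$ whenever $x'$ is comparable to $x$. For (a), obtain $x'$ by lowering the coordinates with $g_i>0$ to $0$, or by raising those with $g_i<0$ to $\Lambda$. Taking $x'=x\vee y$ gives the second inequality in (c). The first is Lemma 2.2 of Mualem and Feldman (2023), rescaled. ∎

We also use the inequality of Hoeffding (1963). The average of $k$ samples from a population in $[0,1]$, drawn with or without replacement, exceeds its expectation by $t$ or more with probability at most $e^{-2t^2k}$.

## Appendix C: The Hard Functions

For $\theta\in(0,1/4]$ and $\lambda\in\{0,1-2\theta\}$, define
$$\omega(a)=\begin{cases}e^{\theta-a},&a\le\theta,\\1+\theta-a,&\theta\le a\le1,\\ \theta e^{(1-a)/\theta},&a\ge1,\end{cases}\qquad \rho(b)=\begin{cases}1+\lambda-b,&b\le\lambda,\\ e^{\lambda-b},&b\ge\lambda,\end{cases}$$
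$$H(a,b)=e^\theta(1+\lambda)-\omega(a)\rho(b),\qquad \psi(t)=e^\theta(1+\lambda-e^{\lambda-t}).$$
Put $\alpha_\lambda=1-1/e+3\theta$ if $\lambda=0$, and $\alpha_\lambda=1/2+3\theta$ otherwise.

**Lemma 2.** *On $\mathbb R_{\ge0}^2$, the function $H$ is monotone and DR-submodular with values in $[0,3]$. Its gradient is bounded and $O(1/\theta)$-Lipschitz. Moreover:*

*(a) $H(1,0)\ge1+\lambda$;*

*(b) if $a\le\theta$ and $b\ge\lambda$, then $H(a,b)=\psi(a+b)$ and both partial derivatives equal $\psi'(a+b)$;*

*(c) $\psi(t)\le\alpha_\lambda(1+\lambda)$ for $t\le1+\theta$.*

*Proof.* The functions $\omega$ and $\rho$ are positive, decreasing, convex and continuously differentiable, and their derivatives are bounded and $O(1/\theta)$-Lipschitz. Hence $\partial_aH=|\omega'|\rho$ and $\partial_bH=\omega|\rho'|$ are non-negative and non-increasing in both variables. Also $H(0,0)=0$ and $H\le2e^{1/4}<3$.

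Part (a) follows from $H(1,0)=(1+\lambda)(e^\theta-\theta)$, and (b) follows by substitution. For (c), $\psi$ is increasing and
$$\frac{\psi(1+\theta)}{1+\lambda}=e^\theta-\frac{e^{\lambda-1}}{1+\lambda}.$$
Now use $e^\theta\le1+2\theta$ and $e^{-2\theta}\ge1-2\theta$. ∎

Every hard function below is $H$ composed with two non-negative linear forms of norm $O_\varepsilon(d^{-1/2})$. It is therefore monotone and DR-submodular, with $GD+LD^2=O_\varepsilon(1)$.

**Lemma 3.** *Let $F_\xi$ be a random function with values in $[0,3]$ and $\max_{\mathcal K}F_\xi\ge1+\lambda$. Fix a reference oracle independent of $\xi$. Call $x$ blind if the two oracles give the same answer at $x$ and $F_\xi(x)\le\alpha_\lambda(1+\lambda)$. Suppose that each $x\in\mathcal K$ is blind with probability at least $1-\pi$. Then, for every $q$-query algorithm, some $\xi$ has expected ratio at most $\alpha_\lambda+3(q+1)\pi$.*

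*Proof.* Fix the algorithm's coins and run it on the reference oracle. With probability at least $1-(q+1)\pi$ over $\xi$, all its queries and its output are blind. In that case the run on $F_\xi$ is identical. Averaging over the coins and $\xi$ bounds the expected value by $\alpha_\lambda(1+\lambda)+3(q+1)\pi$. ∎

## Appendix D: Proof of Theorem 1

Choose $\beta\le\min\{1/16,\varepsilon/13\}$. By Hoeffding's inequality, a uniformly random word agrees with a fixed word in more than $\gamma n$ positions with probability at most $e^{-\gamma^2n/2}$. By maximality, every word has such an agreement with some codeword. Hence
$$|\mathcal C|\ge e^{\gamma^2n/2}.\tag{1}$$
We take $n$ large enough that $|\mathcal C|>J$.

### Part (A)

**Query count.** The recursion has depth at most $\beta^{-4}$ and branching at most $J$, so it has $O_\varepsilon(1)$ nodes. Let $\kappa=\min\{1,\eta/(LD^2)\}$. By smoothness, each update in Step 1 increases $F$ by at least $\kappa\eta-\kappa^2LD^2/2\ge\kappa\eta/2$. Each node therefore makes at most $1+2GD/(\kappa\eta)$ queries. Each final Riemann sum needs $O(1+LD^2/\eta)$ queries.

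**The good node.** Let $\mathrm{OPT}=\max_{\mathcal K_0}F$ be attained at $y=t\,x(s^*,\mu^*)$. Choose a deepest node whose measure satisfies $\mu\le\mu^*$, and put $\nu=\mu^*-\mu\ge0$. Each of the $J$ heaviest codewords at this node satisfies
$$\nu(w)<\beta^4,\tag{2}$$
since otherwise a child would also qualify.

Let $x=x(s,\mu)$ be the recorded point, let $g=\nabla F(x)$, and let $\Gamma_i$ be the sum of $g^+$ over block $i$. All coordinates of $x$ in that block lie in $[s_i,B+1]$. Lemma 1(a) therefore gives
$$\sum_i\Gamma_is_i\le\mathrm{OPT},\qquad \sum_i\Gamma_i\le\frac{\mathrm{OPT}}\beta,\qquad B\|g^-\|_1\le\beta\,\mathrm{OPT}.\tag{3}$$
By the stopping rule and the last bound,
$$\sum_i\Gamma_i(s_i'-s_i)\le\eta+\beta\,\mathrm{OPT}\qquad\text{for all }s'\in\mathcal S.\tag{4}$$

**Small sets of blocks are light.** Let $U=\{i:s_i\le B-1\}$ and $p_i=((1-\beta)s_i^*-s_i)^+$. Take any $I\subseteq U$ with $|I|\le(\beta/B)^Bn$. Set $s'_i=B$ on $I$, and set $s_i'=\max\{(1-\beta)s_i,(1-\beta)s_i^*,\beta\}$ elsewhere. Then $s'\in\mathcal S$, because
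$$\frac1n\sum_i(s_i')^B\le2(1-\beta)^B(2\beta)^B+2\beta^B\le(2e^{-2}+2^{1-B})(2\beta)^B\le(2\beta)^B.$$
We have $s_i'-s_i\ge1$ on $I$, and $s_i'-s_i\ge p_i-\beta s_i$ elsewhere. Thus (3) and (4) give
$$\sum_{i\in I}\Gamma_i+\sum_{i\notin I}\Gamma_ip_i\le\Delta:=\eta+2\beta\,\mathrm{OPT}.\tag{5}$$

**List decoding.** Consider the $J+1$ heaviest codewords. Let $I$ consist of the positions in $U$ where two of them agree. Then $|I|\le J^2\gamma n=(\beta/B)^Bn$.

In each block of $U\setminus I$, these codewords use distinct coordinates. By (3) and (5), their total weight is at most $\mathrm{OPT}/\beta+(J+1)\Delta$. Every codeword outside the top $J$ therefore has weight at most $\beta\,\mathrm{OPT}+\Delta$. Each of the top $J$ has weight at most $\mathrm{OPT}/\beta$, so (2) yields
$$\sum_w\nu(w)W(w)\le J\beta^4\frac{\mathrm{OPT}}\beta+\beta\,\mathrm{OPT}+\Delta=2\beta\,\mathrm{OPT}+\Delta.\tag{6}$$

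**Comparison with the optimum.** Put $y'=(1-\beta)y\le(1-\beta)x(s^*,\mu^*)$. The coordinates of $(y'-x)^+$ are bounded as follows.

- The coordinate $v_{ij}$ is at most $p_i$, because $\mu\le\mu^*$.
- For $i\in U$, the coordinate $u_{ij}$ is at most $p_i+\nu_{ij}$.
- For $i\notin U$, the coordinate $u_{ij}$ is zero, because $(1-\beta)(B+1)\le B-1<s_i$.

Since $\|x\|_\infty\le\beta\Lambda$, Lemma 1(b,c) gives
$$(1-\beta)^2\,\mathrm{OPT}\le F(x\vee y')\le F(x)+\sum_i\Gamma_ip_i+\sum_w\nu(w)W(w).$$
Applying (5) with $I=\emptyset$, and then (6), we obtain $F(x)\ge(1-8\beta)\mathrm{OPT}-2\eta$. The final selection loses at most another $2\eta$.

**Stochastic gradients.** Suppose that every gradient is known to within $\ell_1$-error $\tau=\eta/(4(B+1))$. Each update then gains at least $\kappa\eta/4$, and (4) holds with $5\eta/4$ in place of $\eta$. The weight of an unlisted codeword exceeds the true $(J+1)$-st weight by at most $2\tau$. Each Riemann sum changes by at most $\eta/4$. The additive error thus remains $O(\eta)$.

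Cap the number of updates at the resulting bound. By Chebyshev's inequality and a union bound, averaging polynomially many samples per query gives this accuracy throughout, except with probability $\eta/(GD)$. A failure costs at most $GD$.

### Parts (B) and (C)

Let $\theta=4\beta$. For a uniformly random $w\in\mathcal C$, define
$$F_w=H(a,b),\qquad a=\frac1n\sum_iu_{i,w_i},\qquad b=\frac1n\sum_iv_{i,w_i}.$$
At $x(\beta\mathbf 1,\delta_w)$ we have $a\ge1$, so the optimum is at least $1+\lambda$.

Fix a point $x(s,\mu)$, and let $\bar s$ be the mean of $s$. By the power mean inequality, $\bar s\le2\beta$. Then
$$a+b=1+2\bar s\in[1,1+\theta],\qquad a\le2\beta+\gamma+\mu(w).$$
The sum $a+b$ does not depend on $w$. Also $a\le\theta$ unless $\mu(w)>\beta$, which holds for at most $1/\beta$ codewords.

For (B), take $\lambda=1-2\theta$ and the reference value $\psi(a+b)$. If $a\le\theta$, then $b\ge\lambda$, so the point is blind by Lemma 2.

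For (C), take $\lambda=0$. Scaling a point by $t\le1$ scales both $a$ and $b$, so the same conclusion holds throughout $\mathcal K_0$.

In both cases Lemma 3 applies with $\pi=1/(\beta|\mathcal C|)$. By (1), $3(q+1)\pi\le\beta$ for $q\le\exp(c_\varepsilon d)$ and large $n$. Finally, $3\theta+\beta\le\varepsilon$. ∎

## Appendix E: Proof of Theorem 2

Fix $z\in\mathcal P$, and abbreviate $\phi_0=\phi_0(z)$ and $\phi_1=\phi_1(z)$. Put
$$u_t=(1-t)\phi_0+t\phi_1,\qquad x_t=(u_t,\mathbf 1-u_t),\qquad (g_t,h_t)=\nabla F(x_t),$$
and let $V_t=(\mathbf 1-u_t)\odot g_t-u_t\odot h_t$.

**Lemma 4.** *If $F$ is monotone, then for every $o\in\mathcal P$,*
$$(e-1)F(o,\mathbf 1-o)\le eF(x_1)+\int_0^1e^t\langle V_t,o-z\rangle\,dt.$$

*Proof.* Define
$$A_t=z\odot(\mathbf 1-u_t)-(\phi_1-\phi_0),\qquad C_t=u_t\odot(\mathbf 1-z)+(\phi_1-\phi_0).$$
We first show that
$$A_t,C_t\ge0,\qquad\int_0^1e^tA_t\,dt\le\phi_0,\qquad\int_0^1e^tC_t\,dt\le\mathbf 1-\phi_1.\tag{7}$$
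These statements are coordinatewise, so we treat $z$ as a scalar. Clearly $C_t\ge0$.

If $z\ge1/2$, then $u_t=u$ is constant and $u=2z(1-u)$. Hence $A_t=u/2$ and $C_t=2z(1-z)(1-u)\le(1-u)/2$. Since $e-1<2$, (7) follows.

If $z\le1/2$, then $A_t=\phi_0-zu_t\ge\phi_0-z^2\ge0$. Using $\int_0^1e^tu_t\,dt=(e-2)\phi_0+z$, we get
$$\int_0^1e^tA_t\,dt=\phi_0-(3-e)z^2,$$
$$\int_0^1e^tC_t\,dt=(e-2)z^2+z(1-z)+(e-1)\frac{z(1-2z)}{1-z}.$$
With $w=z/(1-z)\in[0,1]$, the last inequality in (7) becomes $(e-2)w^2+(e-1)(w-w^3)\le1$. As $e<11/4$, it suffices to show that $7w^3-3w^2-7w+4\ge0$. With $\tau=w-3/4$, this polynomial equals
$$\tau^2\Big(7w+\frac{15}2\Big)+\frac{5\tau}{16}+\frac1{64}\ \ge\ \frac{15}2\tau^2+\frac{5\tau}{16}+\frac1{64}.$$
The last quadratic has negative discriminant, so it is positive. This proves (7).

Now let $f(t)=F(x_t)$, so that $f'(t)=\langle g_t-h_t,\phi_1-\phi_0\rangle$. The point $x_t+\big(o\odot(\mathbf 1-u_t),\,u_t\odot(\mathbf 1-o)\big)$ lies in the cube and dominates both $x_t$ and $(o,\mathbf 1-o)$. Monotonicity and Lemma 1(c) give
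$$\begin{aligned}F(o,\mathbf 1-o)&\le f(t)+\langle g_t,o\odot(\mathbf 1-u_t)\rangle+\langle h_t,u_t\odot(\mathbf 1-o)\rangle\\&=f(t)+f'(t)+\langle V_t,o-z\rangle+\langle\nabla F(x_t),(A_t,C_t)\rangle.\end{aligned}$$
Multiply by $e^t$ and integrate. The first two terms on the right contribute $ef(1)-f(0)$.

For the last term, consider $\underline x=(\phi_0,\mathbf 1-\phi_1)$, a point used only in the analysis. It lies below every $x_t$, so $\nabla F(x_t)\le\nabla F(\underline x)$. By (7) and Lemma 1(a), the last term contributes at most
$$\langle\nabla F(\underline x),\underline x\rangle\le F(\underline x)\le f(0).\qquad∎$$

**Part (A).** Dividing Lemma 4 by $e$ gives, at iteration $k$,
$$(1-1/e)F(o,\mathbf 1-o)\le F(\phi_1(z_k),\mathbf 1-\phi_1(z_k))+(1-1/e)\,\mathbb E[\langle\hat V,o-z_k\rangle\mid z_k].$$
By Cauchy-Schwarz in each coordinate, $\mathbb E\|\hat V\|^2\le G^2+\sigma^2$. Let $\kappa=D/\sqrt{N(G^2+\sigma^2)}$ be the step size. As in Zinkevich (2003), non-expansiveness of the projection gives
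$$2\kappa\langle\hat V,o-z_k\rangle\le\|z_k-o\|^2-\|z_{k+1}-o\|^2+\kappa^2\|\hat V\|^2.$$
Averaging over $k$ bounds the expected inner product by $D\sqrt{(G^2+\sigma^2)/N}$. Taking $o$ optimal proves (A).

**Part (B).** Choose a rational $\theta\le\min\{1/4,\varepsilon/4\}$ and let $p=\theta/2$. Let $\mathcal T\subseteq[n]$ be a uniformly random set of size $pn$, and put $a=\frac1{pn}\sum_{i\in\mathcal T}u_i$. For fixed $u\in\mathcal P$ we have $\mathbb Ea\le p$, so
$$\Pr[a>\theta]\le e^{-2p^3n}.\tag{8}$$

For value queries, use $H(a,b)$ with $\lambda=1-2\theta$ and $b=\frac1{pn}\sum_{i\in\mathcal T}v_i$. On $\mathcal K_{\mathcal P}$ we have $a+b=1$. Every point with $a\le\theta$ is therefore blind for the constant reference $\psi(1)$.

For value and gradient queries, use $H(a,b)$ with $\lambda=0$ and $b=\frac1{pn}\sum_{i\notin\mathcal T}u_i$. The form $a+b$ is now independent of $\mathcal T$ on the whole cube, and is at most $1$ on $\mathcal K_{\mathcal P}$. By Lemma 2(b), every point with $a\le\theta$ is blind for the reference function $\psi(a+b)$, gradients included.

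In both cases $u=\mathbf 1_{\mathcal T}$ has value $H(1,0)$. Lemma 3 and (8) complete the proof. ∎

## Appendix F: Proof of Theorem 3

**Lemma 5.** *Let $\mathcal K\subset\mathbb R^k$ be compact and convex, and let $0<s\le1$. Let $f$ be $C^3$ on the $3s\sqrt k$-neighborhood of $\mathcal K$, with third partial derivatives bounded by $M$. There is a finite set $Z$ in this neighborhood, independent of $f$, with the following property. Every table $\hat f:Z\to\mathbb R$ with $|\hat f-f|\le Ms^3$ defines a $C^2$ function $h$ on $\mathbb R^k$ such that:*

*(a) $h$ and its first and second partial derivatives are $O(k^8Ms)$;*

*(b) at any $x\in\mathcal K$, the value and gradient of $f+h$ can be computed exactly from $O(k^3)$ table entries, in $\mathrm{poly}(k)$ operations.*

*Proof.* Take $k+1$ grids of open cubes of side $s$, with the $j$-th grid shifted by $\frac{js}{k+1}\mathbf 1$. Each coordinate of a point is closer than $\frac s{2(k+1)}$ to the walls of at most one grid. Hence every point lies at depth at least $\frac s{2(k+1)}$ in some cube.

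For each cube $Q$, let $b_Q$ be a product of one-dimensional piecewise polynomial $C^2$ bumps with values in $[0,1]$. Choose it to be supported inside $Q$, equal to $1$ at that depth, and with $i$-th partial derivatives $O((k/s)^i)$ for $i\le2$. Then $\sum_Qb_Q\ge1$. The functions $\chi_Q=b_Q/\sum_{Q'}b_{Q'}$ sum to one, at most $k+1$ of them are non-zero at any point, and their $i$-th partial derivatives are $O((k^2/s)^i)$.

For each $Q$ meeting $\mathcal K$, form the second-order Taylor polynomial at its center, replacing the value by that of $\hat f$ and the derivatives by central differences of $\hat f$ with step $s$. Call it $T_Q$. This uses $O(k^2)$ points per cube, and $Z$ is the set of all these points.

The error in a coefficient of order $i$ is $O(Ms^{3-i})$. By Taylor's theorem, the $i$-th partial derivatives of $T_Q-f$ are $O(k^3Ms^{3-i})$ on $Q$, for $i\le2$. Set
$$h=\sum_{Q\cap\mathcal K\ne\emptyset}\chi_Q\,(T_Q-f).$$
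The product rule gives (a). At $x\in\mathcal K$, the functions $f+h$ and $\sum_{Q\ni x}\chi_QT_Q$ have the same value and gradient, which gives (b). ∎

*Proof of Theorem 3.* Let $k=\dim\mathcal K$, let $\Pi$ be the orthogonal projection onto $\operatorname{aff}\mathcal K$, and let $n_1,\dots,n_{d-k}$ be an orthonormal basis of the normal space. We use orthonormal coordinates on $\operatorname{aff}\mathcal K$.

**Smoothing.** Let $\xi$ be a tangent vector whose coordinates are independent with density proportional to $(1-t^2)^4$ on $[-1,1]$, and then scaled by $r/(2\sqrt k)$. Thus $\|\xi\|\le r/2$. With $\delta=\varepsilon/(6(1+GD))$, put
$$y(x)=(1-\delta)x+\delta(c+\xi),\qquad\tilde F(x)=\mathbb EF(y(x)).$$
Then $\tilde F\in\mathcal F(G,L)$, it is monotone if $F$ is, and $|\tilde F-F|\le\varepsilon/6$ on $\mathcal K$.

Let $\mathcal N$ be the $\delta r/2$-neighborhood of $\mathcal K$ in its affine hull. For $x\in\mathcal N$, the point $y(x)$ is a convex combination of a point of $\mathcal K$ and a point of the ball of radius $r$ around $c$. It is therefore feasible. On $\mathcal N$, define
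$$f_0(x)=\mathbb EF(y(x)),\qquad f_j(x)=(1-\delta)\,\mathbb E\langle n_j,\nabla F(y(x))\rangle\quad(j\ge1).$$
On $\mathcal K$, these are the value and the normal derivatives of $\tilde F$. Differentiating the density of $\xi$, after subtracting the constant $F(c)$ in the case of $f_0$, bounds their third partial derivatives by
$$M=O\big((1+G)(1+D)(\sqrt k/(\delta r))^3\big).$$

**Repair.** Suppose we have accurate tables for all the $f_j$, and let $h_j$ be the functions given by Lemma 5. Define
$$E(x)=h_0(\Pi x)+\sum_{j\ge1}h_j(\Pi x)\langle n_j,x-c\rangle.$$
On the cube, $E$ and its first and second partial derivatives are bounded by a known number $\kappa=\mathrm{poly}(d)Ms$. With $\ell(x)=\sum_ix_i$, let
$$R=\kappa\big(1+(d+1)\ell-\ell^2/2\big),\qquad F^\sharp=\tilde F+E+R.$$
We have $R\ge\kappa$, $\partial_iR\ge\kappa$ and $\partial_i\partial_jR=-\kappa$. Hence $E+R$ is non-negative, monotone and DR-submodular. Its value, gradient norm and Hessian norm are $O(d^2\kappa)$.

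Choose $s$ inverse polynomial, so that these three quantities are at most $\varepsilon/6$ and $3s\sqrt k<\delta r/2$. Then $F^\sharp\in\mathcal F(G+1,L+1)$, it is monotone if $F$ is, and $|F^\sharp-F|\le\varepsilon/3$ on $\mathcal K$. Running $\mathcal A$ on $F^\sharp$ therefore gives expected $F$-value at least $\alpha\,\mathrm{OPT}-\eta-2\varepsilon/3$.

On $\mathcal K$ we have
$$F^\sharp=(f_0+h_0)+R,\qquad\nabla F^\sharp=\nabla(f_0+h_0)+\sum_{j\ge1}(f_j+h_j)n_j+\nabla R.$$
By Lemma 5(b), each query of $\mathcal A$ can be answered exactly from $O(d^4)$ table entries.

**Filling the tables.** Each needed entry has an unbiased one-query estimator of polynomial variance. Tables that are never read are taken to be exact in the analysis.

- In case (A), the entries of $f_j$ for $j\ge1$ are sampled directly. Gradients are unchanged if $f_0$ is replaced by $f_0-F(c)$. We sample this difference using $F(y)-F(c)=\mathbb E\langle\nabla F(c+t(y-c)),y-c\rangle$, with $t$ uniform in $[0,1]$.
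- In case (B) with a value oracle, only $f_0$ is needed, and it is sampled directly.
- In case (C), a full-dimensional set has no normal directions. For a down-closed set, $\Pi$ only sets some coordinates to zero. We replace $F$ by $F\circ\Pi$, which lies in the same class, agrees with $F$ on $\mathcal K$, and has $f_j=0$ for $j\ge1$.

Estimate each entry by a median of means when it is first needed, and store the result. With $\log(q+1)$ times a polynomial number of samples per entry, all $O(qd^4)$ requested entries are accurate to $Ms^3$, except with probability $\varepsilon/(3(1+GD))$.

To justify this lazy sampling, imagine that all entries are drawn in advance, independently of the coins of $\mathcal A$, and that inaccurate entries are replaced by the true values. This fixes one function $F^\sharp$ before $\mathcal A$ starts, so its guarantee applies. The real run agrees with this ideal run until an inaccurate entry is requested. That event costs at most $\varepsilon/3$ in expectation.

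**Case (B) with a gradient oracle.** Here $f_0$ is known only up to the constant $F(c)$. Since $\alpha\le1$, it suffices to prove the guarantee after subtracting from $F$ its minimum over the cube. Then $F(c)\in[0,G\sqrt d]$.

Run the simulation once for each multiple of $\varepsilon$ in $[0,G\sqrt d+\varepsilon]$, using it as a guess for $F(c)$. One run corresponds to $F$ plus a constant in $[0,\varepsilon]$. Compare the outputs to within $\varepsilon$ by sampled line integrals, and return the best. The total extra error is $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. ∎

## Appendix G: Proof of Theorem 4

Let $c$ be the point with $u_i=p/2$ and $u_i+v_i=1-3r/2$ for all $i$. Its distance to every defining hyperplane is at least $\min\{p/2,\,3r/(2\sqrt2)\}\ge r$. Hence $\mathcal K^r$ is full-dimensional and $r$-round.

**Part (A).** By monotonicity, $\mathcal K^r$ and its subset $\mathcal K_{\mathcal P}$ have the same optimum. Run Algorithm 2, replacing the gradient at $x$ by forward differences of step $\delta r$ at $(1-\delta)x+\delta c$. These $d+1$ queries are feasible, and the error is at most $\delta L(D+r\sqrt d)$.

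Choose $\delta$ so that this error is at most $\min\{G,\eta/(2D)\}$. The proof of Theorem 2(A) then gives additive error at most $2GD/\sqrt N+\eta/2$.

**Part (B).** Use the hard functions $F_{\mathcal T}$ for value queries from Appendix E. On $\mathcal K^r$ we have $a+b\in[1-3r,1]$, and $3r\le\theta$. Thus $F_{\mathcal T}=\psi(a+b)\le\psi(1)$ whenever $a\le\theta$. Since $0\le\psi'\le1$ on $[1-\theta,1]$, we also have $|\psi(a+b)-\psi(1)|\le3r$ throughout $\mathcal K^r$.

Consider three Gaussian oracles, with means $F_{\mathcal T}$, $\psi(a+b)$ and $\psi(1)$. Let $\mathcal E$ be the event that some query or the output has $a>\theta$.

- The first two oracles agree until $\mathcal E$ occurs, so they give it the same probability.
- The transcripts under the last two have Kullback-Leibler divergence at most $9r^2q/2$. By Pinsker's inequality, their total variation distance is at most $\frac32r\sqrt q$.
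- Under the third oracle, the transcript is independent of $\mathcal T$, so (8) applies to every query and to the output.

Averaging over $\mathcal T$ gives
$$\mathbb EF_{\mathcal T}(\text{output})\le\psi(1)+3\Big((q+1)e^{-2p^3n}+\tfrac32r\sqrt q\Big).$$
For small $c_\varepsilon$ and large $n$, the last term is at most $\theta$. Since $4\theta\le\varepsilon$, Lemma 2(a,c) completes the proof. ∎

## Appendix H: Proof of Theorem 5

We use explore-then-commit, as in Pedramfar et al. (2023). Play the queries of Algorithm 2 for $N=\lceil T^{2/3}\rceil$ rounds, and then repeat its output. Each exploration round costs at most $GD$. By Theorem 2(A), the regret is at most
$$NGD+TD\sqrt{(G^2+\sigma^2)/N}=O\big(D(G+\sigma)T^{2/3}\big).$$

Conversely, a bandit learner gives a $T$-query value algorithm that outputs a uniformly random played point. By Theorem 2(B), some $F$ with $\mathrm{OPT}\ge1$ limits its expected average reward to $(1/2+\varepsilon)\mathrm{OPT}$. Its $(1/2+2\varepsilon)$-regret is therefore at least $\varepsilon T$. ∎
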